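# Learning Which Bidders to Send: Minimax and Polynomial-Time Regret for the Coalition Gain in Online Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand-side platform runs $N$ advertising campaigns and decides, before seeing any value, which of them enter each of $T$ second-price auctions. Baudry et al. (2024) treated identical bidders, for which only the number of participants matters. We treat independent bidders with arbitrary unknown distributions on $[0,1]$, facing an unknown independent competition, so that there are $2^N$ arms. The platform observes the winner, its value and the price when it wins, and nothing else. We prove that the minimax regret is, up to logarithmic factors,
$$\min\{T,\ N^{1/3}T^{2/3},\ N\sqrt T\}.$$
This needs no smoothness or unimodality. It does need the price, without which regret is linear. The algorithms attaining this rate are not efficient, so we also study the cost of efficiency. For known finitely supported distributions, a set that is optimal up to an additive $\varepsilon$ can be found in time $2^{\widetilde O(1/\sqrt\varepsilon)}$ times a polynomial. For $N=\lfloor T^\alpha\rfloor$ with $0<\alpha\le 1/7$, a polynomial-time learner has regret $T/(\log T)^{2-o(1)}$. Under the randomized Exponential Time Hypothesis, neither of the exponents $1/2$ and $2$ can be improved.

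## 1 Introduction

A demand-side platform (DSP) buys ad impressions on behalf of many campaigns. Under browser privacy restrictions, it has to choose the campaigns that enter an auction before it knows what the impression is worth to them. Each extra campaign makes a win more likely, but can also raise the price paid by another member of the coalition. Baudry et al. [3] formalized this trade-off for identical bidders and showed how to learn the best number of participants. The problem that motivates their model has a different value distribution for each campaign [18]. The question then becomes: *which campaigns should be sent, and how fast can this be learned?* We determine the statistical rate up to logarithmic factors, and the polynomial-time rate under a standard complexity hypothesis.

**Problem statement** There are $N\ge2$ campaigns and $T\ge2$ auctions, and $T$ is known. In each auction, campaign $i$ has a value $v_i$, and the highest bid of the competition is $M$.

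**Assumption 1.** *The variables $v_1,\dots,v_N,M$ lie in $[0,1]$, are independent, and are drawn afresh in each auction from fixed unknown distributions. A campaign that enters an auction bids its value.*

At time $t$ the DSP sends a set $S_t\subseteq[N]$. It wins if $\max_{i\in S_t}v_i>M$, and ties inside the coalition go to the smallest index. After a win it observes the winner $I_t$, its value $V_t$, and the price $P_t$, which is the highest of the other bids. After a loss it learns only that it lost. The expected reward and the regret are
$$r(S)=\mathbb E\big[(V_t-P_t)\mathbb 1\{\text{win}\}\mid S_t=S\big],\qquad \mathcal R_T=T\max_S r(S)-\mathbb E\sum_{t\le T}r(S_t).$$
We write $\mathcal R^\star(N,T)$ for the minimax regret under Assumption 1. In regret bounds, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(NT)$.

This feedback is richer than in [3], where only the winning value is seen. Proposition 1 shows that the price is indispensable once bidders differ.

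**Related works** The algorithms of [3] use the fact that a single c.d.f. determines every arm. Without symmetry, the generic alternative is a bandit with $2^N$ unrelated arms [2].

Combinatorial bandits with nonlinear rewards have been studied for monotone rewards when every selected value is observed [5, 12]. The expected maximum has also been studied when only the winner and its value are observed [20, 6]. The coalition gain is monotone neither in the set nor in the values, and an unknown competitor censors its feedback. The estimation of asymmetric bid distributions from auction outcomes is studied in [4, 7]. Our change of regime from $T^{2/3}$ to $\sqrt T$ resembles the one found in sparse linear bandits [11].

With known distributions, selecting bidders to maximize welfare admits approximation schemes [5, 15, 19, 10]. For second-price revenue, constant-factor approximation is hard [15]. Our scheme borrows from Segev and Singla [19] the idea of guessing the distribution of the optimum and then solving a low-dimensional allocation problem. We add a linearization, which lets a guess of precision $\sqrt\varepsilon$ give accuracy $\varepsilon$. Daskalakis and Syrgkanis [8] derived hardness of learning from offline hardness in a different auction problem.

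Table 1: Regret under Assumption 1. The last two rows take $N=\lfloor T^\alpha\rfloor$ with $0<\alpha\le1/7$.

| Algorithm | Regret |
|---|---|
| Unstructured bandit [2] | $O(\sqrt{2^NT})$ |
| `SB`, then commit (this paper) | $\widetilde O(N^{1/3}T^{2/3})$ |
| `LU` (this paper) | $\widetilde O(N\sqrt T)$ |
| Any algorithm (this paper) | $\Omega(\min\{T,N^{1/3}T^{2/3},N\sqrt T\})$ |
| `PC`, polynomial time (this paper) | $O(T(\log\log T)^4/\log^2T)$ |
| Any polynomial-time algorithm, under Assumption 2 (this paper) | $\ge T/(\log^2T\,(\log\log T)^{O(1)})$ infinitely often |

**Outline and contributions** Section 2 presents Sorted-Blocks (`SB`), which estimates all $2^N$ rewards from a number of auctions nearly linear in $N$ (Theorem 1). Section 3 presents Level-UCB (`LU`) and our main result, the minimax rate (Theorem 2). It also gives a $\sqrt T$ bound, under our feedback, for the simultaneous auctions proposed in [3] (Corollary 1). It ends with the complexity of the offline problem (Theorem 3) and the polynomial-time rate, attained by Pairs-then-Commit (`PC`, Theorem 4). Complete proofs are in the appendices.

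## 2 Estimating the reward function from censored auctions

### 2.1 Properties of the expected reward

Fix a *level* $x\in[0,1)$. Let $Y_t(x)=I_t$ if auction $t$ is won and $P_t\le x<V_t$, and let $Y_t(x)=0$ otherwise. This variable is observed. It equals $i$ exactly when $i$ is the only participant, competition included, that bids above $x$.

A *parameter* is a pair $\omega=(g,q)\in[0,1]\times[0,1]^N$. The true parameter $\omega(x)$ has $g=\mathbb P(M\le x)$ and $q_i=\mathbb P(v_i>x)$. We write $y_i=gq_i$, $q(S)=\sum_{i\in S}q_i$ and $|q|=q([N])$.

An *action* $a\in[0,1]^N$ sends each campaign $i$ independently with probability $a_i$. A set $S$ is identified with its indicator $\mathbf 1_S$. Define
$$\pi_i^\omega(a)=a_iy_i\prod_{j\ne i}(1-a_jq_j),\qquad \rho^\omega(a)=\sum_{i=1}^N\pi_i^\omega(a),\qquad \pi_0^\omega(a)=1-\rho^\omega(a).$$

**Lemma 1.** *Under action $a$, the law of $Y_t(x)$ is $\pi^{\omega(x)}(a)$. Moreover $r(S)=\int_0^1\rho^{\omega(x)}(S)\,dx$, and the average of the integrand over $\{0,\frac1m,\dots,\frac{m-1}m\}$ is within $1/m$ of $r(S)$.*

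Let $u(p)=\sum_ip_i\prod_{j\ne i}(1-p_j)$ and $\Sigma=\{2^{-l}:1\le l\le\lceil\log_2N\rceil+1\}$.

**Lemma 2.** *(a) For $p\in[0,1]^N$, we have $u(p)\le2e^{-|p|/2}$ and $|\partial_iu(p)|\le\min\{1,4e^{-|p|/2}\}$.*

*(b) For every $\omega$, some $\sigma\in\Sigma$ satisfies $\frac14<\sigma\max\{1,|q|\}\le\frac12$. For this $\sigma$ and every $S$, we have $\rho^\omega(S)\le8\rho^\omega(\sigma\mathbf 1)$.*

**Proposition 1.** *If the price is hidden, every algorithm has worst-case regret at least $T/24$, already for $N=2$.*

These statements are proved in Appendix A.

### 2.2 Estimation with sorted blocks

A campaign with $q_j\approx1/k$ is best studied in a group of about $k$ similar campaigns. In a smaller group, most auctions are wasted. In a larger one, the members hide each other. The right groups are unknown and depend on the level. However, the set of campaigns that rarely win with a value above $x$ grows with $x$, so one ordering can serve all levels at once.

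Fix $\eta\in(0,1/128]$, and set $D=\lceil\log_2(N/\eta)\rceil$ and $\tau=\lceil5D/\eta^2\rceil$. The *experiment* $e=(B,\sigma)$ plays $\sigma\mathbf 1_B$ for $\tau|B|$ rounds. Let $\widehat\pi_{e,j}(x)$ be the frequency of $\{Y_t(x)=j\}$ during $e$. A parameter $\omega$ is *consistent at $x$* if, for every experiment $e=(B,\sigma)$ that was run and every $j\in B$,
$$\Big|\sqrt{\widehat\pi_{e,j}(x)}-\sqrt{\pi_j^\omega(\sigma\mathbf 1_B)}\Big|\le\delta_B:=\eta/\sqrt{|B|}.\tag{1}$$

---
**Algorithm 1** Sorted-Blocks (`SB`)

1. Run $([N],\sigma)$ for each $\sigma\in\Sigma$.
2. For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge128\eta$, set $E_1(x)=[N]$ for all $x$. Then, for $k=1,2,4,\dots$ while $k\le2N$:
   - Order the campaigns so that every $E_k(x)$ is a prefix.
   - For each power of two $b\le k$, cut the start of this order into $\lfloor N/b\rfloor$ consecutive blocks of size $b$.
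   - Run $(B,m^2/D^2)$ for each of these blocks $B$ and each $m\in[D]$.
   - Put $j$ in $E_{2k}(x)$ if it lies in a block $B\subseteq E_k(x)$ of size $k$ and, during $(B,1)$, it won with a value above $x$ at most $\gamma\tau/32$ times.
3. Let $\widehat\omega(x)$ be a consistent parameter with the largest $g$, or any parameter if none is consistent. Return $\widehat r(S)=\int_0^1\rho^{\widehat\omega(x)}(S)\,dx$.

---

By induction on $k$, the sets $E_k(x)$ increase with $x$, so the required order exists. The constraints (1) change at finitely many levels, so $\widehat\omega$ can be taken piecewise constant.

### 2.3 Accuracy of the estimates

**Theorem 1** (Uniform estimation). *Under Assumption 1, `SB` uses $O(ND^5/\eta^2)$ auctions, and*
$$\mathbb E\max_{S\subseteq[N]}|\widehat r(S)-r(S)|=O(D^5\eta).$$

*Proof sketch (full proof in Appendix B).* Blocks inside $E_k(x)$ are never crowded. Extrapolating their thinned versions to $\sigma=0$ removes the interference between campaigns and estimates $y_j$. The error is $\widetilde O(\eta q_j)$, apart from a few blocks whose total error is $\widetilde O(\eta)$. Step 1 then determines $g$ to the extent that it affects any reward. ∎

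## 3 Bandit algorithms

### 3.1 Level-UCB

The quantity $\log\pi_i^\omega(S)$ is linear in the $2N$ numbers $\log y_j$ and $\log(1-q_j)$. This suggests an optimistic algorithm with one confidence set per level. The usual analysis of linear bandits requires the optimistic probabilities to be at most a constant times the reference ones. A short warm-up provides this, up to a negligible mass.

Let $K=4(N+1)T$, $\Omega=\{\frac1K,\dots,\frac{K-1}K\}^{N+1}$ and $b=\log(T|\Omega|)$. Write $\mathbf 1_{-j}=\mathbf 1_{[N]\setminus\{j\}}$, and let $a_s$ be the action at time $s$. Define
$$L_t(\omega,x)=\sum_{s<t}\log\pi^\omega_{Y_s(x)}(a_s),\qquad \mathcal C_t(x)=\Big\{\omega\in\Omega:L_t(\omega,x)\ge\max_\Omega L_t(\cdot,x)-2b-1\Big\}.$$

---
**Algorithm 2** Level-UCB (`LU`), with $\tau=\lceil\sqrt T\rceil$

1. For each $j$, play $\{j\}$ for $\tau$ rounds. For each $j$ and $\sigma\in\Sigma$, play $\sigma\mathbf 1_{-j}$ and $\sigma\mathbf 1_{-j}+\mathbf 1_{\{j\}}$ for $\tau$ rounds each.
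2. Afterwards, play $S_t\in\arg\max_S\int_0^1U_t(S,x)\,dx$, where $U_t(S,x)=\max_{\omega\in\mathcal C_t(x)}\rho^\omega(S)$.

---

### 3.2 Regret bounds

**Theorem 2** (Minimax regret). *Under Assumption 1, for all $N,T\ge2$,*
$$\mathcal R^\star(N,T)=\widetilde\Theta\big(\min\{T,\ N^{1/3}T^{2/3},\ N\sqrt T\}\big).$$
*The second term is attained by running `SB` and committing to a maximizer of $\widehat r$. The third is attained by `LU`. The lower bound loses no logarithmic factor and holds even if $M\equiv0$.*

*Proof sketch (full proof in Appendix C).* The second term follows from Theorem 1. For `LU`, we group the rounds by the optimistic value of $g$ and apply an elliptical potential argument within each group.

The lower bound uses an incumbent campaign with a constant value, which belongs to every good set. When it is present, the low values of the other campaigns are visible only through the price, which reveals one bit about all of them together. Removing it makes learning up to $N$ times faster, at a constant cost per round. These two ways of learning give the two nontrivial regimes. ∎

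**Discussion** The three regimes are $T\le N$, $N\le T\le N^4$ and $T\ge N^4$. Learning therefore starts after a number of auctions nearly linear in $N$, although each auction names at most one campaign. Up to $T=N^4$, separating exploration from exploitation is optimal up to logarithmic factors.

**Corollary 1** (Several auctions). *Suppose that each round has $A$ auctions. Each has its own distributions, satisfies Assumption 1 and gives its own feedback. The DSP sends them pairwise disjoint, possibly empty, sets and earns the sum of the gains. Then regret $\widetilde O(A^{3/2}N\sqrt T)$ is achievable.*

### 3.3 Polynomial-time algorithms

**Assumption 2** (Randomized Exponential Time Hypothesis). *For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.*

**Theorem 3** (Offline problem). *Suppose that the distributions have finite support and are given explicitly by rational numbers. Let $\varepsilon\in(0,1/2)$.*

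*(a) A set $S$ with $r(S)\ge\max r-\varepsilon$ can be computed in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input size.*

*(b) Under Assumption 2, there is a constant $C$ such that this is impossible in time $2^{\varepsilon^{-1/2}/\log^C(1/\varepsilon)}$ times a polynomial.*

*Proof sketch (full proof in Appendices D.1 and D.2).* The reward is a smooth function of two curves that are additive in $S$ and monotone in $x$. We guess the optimal curves to precision $\sqrt\varepsilon$ and linearize around them. By monotonicity, $\widetilde O(\varepsilon^{-1/2})$ linear constraints keep a set close to the guess. Conversely, an exact cover problem on $n$ elements fits into a staircase with steps of height $\Theta(1/n)$, and a poor cover then loses $\Omega(n^{-2})$. ∎

A learner is *polynomial-time* if its total running time is polynomial in $N$ and $T$. It reads observed numbers by comparing them with rationals. `PC` plays all singletons and pairs, fits a monotone model on a grid of levels, and commits to the output of the approximation scheme. It is specified in Appendix D.3.

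**Theorem 4** (Polynomial-time regret). *Let Assumption 1 hold, fix $0<\alpha\le1/7$, and let $N=\lfloor T^\alpha\rfloor$ with $T\to\infty$.*

*(a) `PC` is polynomial-time and has regret $O(T(\log\log T)^4/\log^2T)$.*

*(b) Under Assumption 2, there is a constant $C$ such that every polynomial-time learner has worst-case regret at least $T/(\log^2T\,(\log\log T)^C)$ for infinitely many $T$.*

## 4 Conclusion

With independent asymmetric bidders, and with the winner, value and price observed on wins, the best coalition can be learned with regret at most linear in $N$, up to logarithms. Computation is the more serious obstacle. For $N=\lfloor T^{1/7}\rfloor$ the minimax regret is $\widetilde\Theta(T^{9/14})$, while under Assumption 2 the best polynomial-time guarantee is $T/(\log T)^{2\pm o(1)}$. We have not determined the rate when the winner's identity is hidden, nor the optimal dependence on $A$ in Corollary 1.

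# A Properties of the expected reward function

**Proof of Lemma 1.** The law of $Y_t(x)$ follows from independence. The realized gain is $\int_0^1\mathbb 1\{Y_t(x)\ne0\}\,dx$, which gives the formula for $r$.

Let $X$ count the members of $S$ whose value exceeds $x$. The integrand is $\mathbb P(M\le x,X\le1)-\mathbb P(M\le x,X=0)$. Both terms are nondecreasing in $x$ and lie in $[0,1]$. The integral of each therefore exceeds its left Riemann sum by an amount in $[0,1/m]$. ∎

**Proof of Lemma 2.** (a) Let $X$ be a sum of independent Bernoulli variables with means $p_i$, and let $X_{-i}$ omit the $i$-th one. Then
$$u(p)\le\mathbb P(X\le1)\le2\,\mathbb E2^{-X}\le2e^{-|p|/2}.$$
Also $\partial_iu=\mathbb P(X_{-i}=0)-\mathbb P(X_{-i}=1)$. Its absolute value is at most $\mathbb P(X_{-i}\le1)\le2e^{-(|p|-1)/2}$.

(b) Such a $\sigma$ exists because $|q|\le N$. We have $\rho^\omega(S)\le g\min\{1,|q|\}$, whereas $\rho^\omega(\sigma\mathbf 1)\ge g\sigma|q|(1-\sigma|q|)\ge g\min\{1,|q|\}/8$. ∎

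**Proof of Proposition 1.** Let $v_1\equiv2/3$ and let $v_2$ be uniform on $\{0,1\}$. Without prices, the instances $M\equiv0$ and $M\equiv1/2$ give the same feedback. The rewards of $\{1\},\{2\},\{1,2\}$ are $(\frac23,\frac12,\frac12)$ in the first instance and $(\frac16,\frac14,\frac14)$ in the second. Every set loses at least $1/12$ in one of them, so the two regrets sum to at least $T/12$. ∎

# B Accuracy of Sorted-Blocks: proof of Theorem 1

Each of $\gamma,k,b,m$ takes at most $D$ values. Hence $\sum_e|B_e|=O(ND^4)$, which gives the number of auctions.

Fix a level $x$, drop it from the notation, and let $\omega=(g,q)$ be the true parameter. The mean $\widehat p$ of $n$ independent Bernoulli($p$) variables satisfies $\mathbb P(|\sqrt{\widehat p}-\sqrt p|>\delta)\le2e^{-n\delta^2}$ [16]. We apply this to each experiment, conditionally on the past. Outside an event of probability $O(ND^4e^{-5D})=O(\eta)$, the following both hold:

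- $\omega$ is consistent;
- in each experiment $(B,\sigma)$ and for each $j\in B$, the frequency of $\{v_j>x\}$ is at most $(\sqrt{q_j}+\delta_B)^2$.

Assume these two properties. Write $\omega'=(g',q')$ for the estimate, so that $g'\ge g$, and put $\zeta=144D^5\eta$. We show that $\max_S|\rho^{\omega'}(S)-\rho^\omega(S)|=O(\zeta)$. The theorem then follows by taking expectations and integrating over $x$.

By (1) and the Cauchy–Schwarz inequality,
$$|\rho^{\omega'}(\sigma\mathbf 1)-\rho^\omega(\sigma\mathbf 1)|\le4\eta\qquad(\sigma\in\Sigma).\tag{2}$$
If $g<260\zeta$, then $\rho^\omega(S)\le g$, and Lemma 2(b) gives $\rho^{\omega'}(S)\le8(g+4\eta)$. This case is settled. From now on assume $g\ge260\zeta$, and consider the pass of Step 2 with $\gamma\in(g/2,g]$.

**Blocks are not crowded.** We claim that $q_j,q_j'\le1/(2k)$ for all $k\ge2$ and $j\in E_k$. The claim for $k$ implies that every block $B\subseteq E_k$ of stage $k$ satisfies
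$$q(B\setminus\{j\})\le\tfrac12\quad\text{and}\quad q'(B\setminus\{j\})\le\tfrac12\qquad(j\in B).\tag{3}$$
Property (3) is trivial for $k=1$. Assume it at stage $k$, and let $j\in E_{2k}$ have block $B$. In the experiment $(B,1)$ we have $\widehat\pi_{e,j}\le\gamma/(32k)$. Since $\eta^2\le\gamma/128$, consistency gives $\pi_j^\omega(B)\le\gamma/(8k)$. On the other hand, (3) gives $\pi_j^\omega(B)\ge\gamma q_j/2$. Hence $q_j\le1/(4k)$. The same argument applies to $\omega'$ because $g'\ge\gamma$. This proves the claim.

**A block for each campaign.** Let $k$ be the last stage with $j\in E_k$. This stage is run, because the final stage has $k>N$ and promotes nobody. The prefix $E_k$ is a disjoint union of blocks of size $k$ and of at most one block of each smaller size. Let $B_j$ be the block that contains $j$.

If $|B_j|<k$, call $B_j$ *short*. There are at most $D^2$ short blocks, and each has $\sum_{i\in B}y_i\le1/2$.

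If $|B_j|=k$, call $j$ *heavy*. Since $j\notin E_{2k}$, the frequency of $\{v_j>x\}$ in $(B_j,1)$ exceeded $\gamma/(32k)$. Using $\delta_{B_j}^2\le\gamma/(128k)$, we obtain
$$q_j\ge\frac{\gamma}{128k}\ge\frac{g}{256k}.\tag{4}$$

**Extrapolation.** Let $B=B_j$ and $f(\sigma)=y_j\prod_{i\in B\setminus\{j\}}(1-\sigma q_i)$. Then $f(0)=y_j$ and $\sigma f(\sigma)=\pi_j^\omega(\sigma\mathbf 1_B)$. By (3), $|f^{(D)}|\le2^{-D}\le\eta/N$ on $[0,1]$. Lagrange interpolation at the nodes $\sigma_m=m^2/D^2$ gives $|y_j-\sum_m\ell_mf(\sigma_m)|\le\eta/N$, where
$$|\ell_m|=\prod_{i\in[D]\setminus\{m\}}\frac{i^2}{|i^2-m^2|}=\frac{2(D!)^2}{(D-m)!\,(D+m)!}\le2.$$
The same holds for $\omega'$. By (1), the two values of $\pi_j(\sigma_m\mathbf 1_B)$ differ by at most $4(\delta_B\sqrt{y_j}+\delta_B^2)$. Since $\sigma_m\ge D^{-2}$,
$$|y_j-y_j'|\le8D^3\big(\delta_B\sqrt{y_j}+\delta_B^2\big)+2\eta/N.$$
For heavy $j$, (4) and $g\ge128\eta$ bound the parenthesis by $18\eta q_j$. Over a short block, the parentheses sum to at most $2\eta$ by Cauchy–Schwarz. Therefore
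$$\sum_{j\in S}|y_j-y_j'|\le\zeta\,(1+q(S))\qquad\text{for all }S.\tag{5}$$

**The competition.** Put $c=1-g/g'$, $\xi=gc$ and $Q=\sum_{i\ne j}q_iq_j$, the sum being over ordered pairs. The parameter $\widetilde\omega=(g',(1-c)q)$ has the same $y$ as $\omega$. For every action $a$, Lemma 2(a) gives
$$|\rho^{\omega'}(a)-\rho^{\widetilde\omega}(a)|\le\sum_ja_j|y_j-y_j'|,\tag{6}$$
and differentiation gives
$$\rho^{\widetilde\omega}(a)-\rho^\omega(a)=g\int_{1-c}^1\sum_{i\ne j}a_ia_jq_iq_j\prod_{l\ne i,j}(1-za_lq_l)\,dz\ \in[0,\xi Q].\tag{7}$$
Take $a=\sigma\mathbf 1$, with $\sigma$ given by Lemma 2(b) for $\omega$. Then (7) is at least $\xi\sigma^2Q/2$, and (6) is at most $\zeta$ by (5). Together with (2), this yields $\xi\sigma^2Q\le4\zeta$.

If $|q|\le2$, then $\sigma\ge1/8$ and $\xi Q\le256\zeta$. By (5)–(7), the error on any set is at most $259\zeta$.

If $|q|>2$, then $Q\ge|q|^2-|q|\ge|q|^2/2$, so $\sigma^2Q\ge1/32$ and $\xi\le128\zeta$. Hence $c\le1/2$ and $g'-g\le2\xi$. Moreover, by (5),
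$$\sum_{j\in S}|q_j-q_j'|\le\frac{129\zeta}{g}(1+q(S))\le\frac{1+q(S)}2.$$
Every point on the segment between $(q_j)_{j\in S}$ and $(q_j')_{j\in S}$ thus has coordinate sum at least $(q(S)-1)/2$. By Lemma 2(a),
$$|\rho^{\omega'}(S)-\rho^\omega(S)|\le2\xi+516\,\zeta\,(1+q(S))\,e^{-(q(S)-1)/4}=O(\zeta).\qquad∎$$

# C Regret analysis

## C.1 Auxiliary results for Level-UCB

Fix a level $x$ with true parameter $\omega^\star$. In this subsection $\tau\ge1$ is arbitrary, and the sets played after the warm-up may be chosen by any rule. Let
$$H_a^2(\omega,\omega')=\sum_{i=0}^N\Big(\sqrt{\pi_i^\omega(a)}-\sqrt{\pi_i^{\omega'}(a)}\Big)^2.$$
The probabilities of any event under the two laws differ by at most $H_a$, and so do their square roots. Put $\beta=4b+2=\widetilde O(N)$, $\varepsilon_0=4\beta/\tau$ and $\Lambda=4+2\log T$.

The first lemma is the standard analysis of likelihood confidence sets (see, e.g., [14]).

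**Lemma 3.** *With probability at least $1-1/T$, the following hold for all $t\le T$. Every $S$ satisfies $U_t(S,x)\ge\rho^{\omega^\star}(S)-1/T$. Every $\omega\in\mathcal C_t(x)$ satisfies $\sum_{s<t}H_{a_s}^2(\omega,\omega^\star)\le\beta$.*

*Proof.* We have $\sum_i(\pi_i^\omega\pi_i^{\omega^\star})^{1/2}=1-H^2/2\le e^{-H^2/2}$. So $e^{Z_t/2}$ is a supermartingale, where
$$Z_t=L_t(\omega)-L_t(\omega^\star)+\sum_{s<t}H^2_{a_s}(\omega,\omega^\star).$$
By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $Z_t\le2b$ for all $t$ and all $\omega\in\Omega$.

For each coordinate $z$ of $\omega^\star$, choose a grid point $\bar z$ in the open interval of length $2/K$ starting at $(1-2/K)z$. Then $\bar z\ge(1-2/K)z$ and $1-\bar z\ge(1-2/K)(1-z)$. The resulting $\bar\omega\in\Omega$ satisfies
$$\pi_i^{\bar\omega}\ge(1-2/K)^{N+1}\pi_i^{\omega^\star}\ge\big(1-\tfrac1{2T}\big)\pi_i^{\omega^\star}\qquad(0\le i\le N).$$
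Hence $L_t(\bar\omega)\ge L_t(\omega^\star)-1\ge\max_\Omega L_t-2b-1$. So $\bar\omega\in\mathcal C_t$, which gives the first claim. Any $\omega\in\mathcal C_t$ has $L_t(\omega)\ge L_t(\omega^\star)-2b-2$, and $Z_t\le2b$ gives the second claim. ∎

**Lemma 4** (Effect of the warm-up). *Suppose that the sum of $H_a^2(\omega,\omega')$ over the warm-up actions, each counted once, is at most $\varepsilon_0$. Suppose also that $g'\ge2\Lambda\varepsilon_0$ and $|g/g'-1|\le1/\Lambda$. Let $C_0=2e^{20}$.*

*(a) If $q(S)>\Lambda$, then $\rho^{\omega'}(S)\le2/T$.*

*(b) If $q(S)\le\Lambda$, then $q'(S)\le2\Lambda$ and $\sum_{i\in S}\big(\pi_i^{\omega'}(S)-C_0\pi_i^\omega(S)\big)^+\le18\Lambda^3\varepsilon_0$.*

*Proof.* Let $h_j=|\sqrt{y_j}-\sqrt{y_j'}|$. The singletons give $\sum_jh_j^2\le\varepsilon_0$. We have $|y_j-y_j'|\le y_j/\Lambda+(\Lambda+1)h_j^2$ and $|q_j-q_j'|\le|y_j-y_j'|/g'+q_j/\Lambda$. Hence
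$$\sum_{j\in S}|q_j-q_j'|\le1+3q(S)/\Lambda.\tag{8}$$
In case (a), this gives $q'(S)\ge\Lambda-4=2\log T$, and Lemma 2(a) concludes. In case (b), the sum (8) is at most $4$, so $q'(S)\le2\Lambda$.

Call $j\in S$ *bad* if $q_j>1/2$ and $1-q_j'>e^{6/\Lambda}(1-q_j)$. Fix a bad $j$ and $\sigma\in\Sigma$. Let $P_1=\rho^\omega(\sigma\mathbf 1_{-j})$ and $P_2=(1-q_j)P_1$, and define $P_1',P_2'$ likewise for $\omega'$. Here $P_1$ is the probability of $\{Y\ne0\}$ under $\sigma\mathbf 1_{-j}$, and $P_2$ is the probability of $\{Y\notin\{0,j\}\}$ under $\sigma\mathbf 1_{-j}+\mathbf 1_{\{j\}}$. Thus $|\sqrt{P_l}-\sqrt{P_l'}|\le\sqrt{\varepsilon_0}$ for $l=1,2$.

If $P_2'\ge\Lambda^2\varepsilon_0$, then also $P_1'\ge\Lambda^2\varepsilon_0$, and
$$\frac{1-q_j'}{1-q_j}=\frac{P_2'}{P_2}\cdot\frac{P_1}{P_1'}\le\Big(\frac{\Lambda+1}{\Lambda-1}\Big)^2\le e^{6/\Lambda},$$
contradicting that $j$ is bad. So $P_2'<\Lambda^2\varepsilon_0$ for every $\sigma$. Lemma 2(b), applied to $\omega'$ with $q_j'$ replaced by $0$, then gives
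$$\sum_{i\in S\setminus\{j\}}\pi_i^{\omega'}(S)=(1-q_j')\,\rho^{\omega'}(S\setminus\{j\})\le8\Lambda^2\varepsilon_0.$$

At most $2\Lambda$ members of $S$ have $q_j>1/2$. So the indices $i$ for which $S\setminus\{i\}$ contains a bad campaign contribute at most $16\Lambda^3\varepsilon_0$ in total.

For any other $i$, compare $\prod_{j\in S\setminus\{i\}}(1-q_j')$ with $\prod_{j\in S\setminus\{i\}}(1-q_j)$. The factors with $q_j>1/2$ increase the product by a factor of at most $e^{12}$. By (8), the others increase it by a factor of at most $e^8$. Since $y_i'\le2y_i+2h_i^2$, we get $\pi_i^{\omega'}(S)\le C_0\pi_i^\omega(S)+2h_i^2$. Summing over $i$ proves (b). ∎

**Lemma 5.** *On the event of Lemma 3, the sum of $U_t(S_t,x)-\rho^{\omega^\star}(S_t)$ over the rounds after the warm-up is at most $\widetilde O(N\sqrt T+NT/\tau)$.*

*Proof.* Let $\omega_t=(g_t,q^t)\in\mathcal C_t$ attain $U_t(S_t,x)$. The rounds with $g_t<2\Lambda\varepsilon_0$ contribute at most $2\Lambda\varepsilon_0T=\widetilde O(NT/\tau)$. Split the other rounds into $O(\Lambda\log K)$ classes according to $\lfloor\log_{1+1/\Lambda}g_t\rfloor$.

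Fix a class, and let $\omega^\circ$ be the parameter $\omega_t$ of its last round. The argument below is deterministic, so it does not matter that $\omega^\circ$ depends on the future. By Lemma 3 and Cauchy–Schwarz, the sum of $|\rho^{\omega^\circ}(S_t)-\rho^{\omega^\star}(S_t)|$ over the class is at most $1+\sqrt{\beta T}$. It remains to bound the sum of $\rho^{\omega_t}(S_t)-\rho^{\omega^\circ}(S_t)$.

For every $t$ in the class, the triangle inequality gives
$$\sum_{s<t}H_{a_s}^2(\omega^\circ,\omega_t)\le4\beta.\tag{9}$$
Each warm-up action was played $\tau$ times, so Lemma 4 applies to $(\omega,\omega')=(\omega^\circ,\omega_t)$. The rounds with $q^\circ(S_t)>\Lambda$ therefore contribute at most $2$. Let $\mathcal T$ be the set of remaining rounds of the class.

Let $\theta^\omega=(\log y_j,\log(1-q_j))_{j\le N}\in[-2\log K,0]^{2N}$. For $i\in S_s$ we can write $\log\pi_i^\omega(S_s)=\langle\phi_{s,i},\theta^\omega\rangle$, where $\phi_{s,i}\in\{0,1\}^{2N}$ has at most $N$ ones.

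On the grid, $-\log(1-z)\le2z\log K$. By Lemma 4(b), for $s,t\in\mathcal T$ both $\log\pi_i^{\omega^\circ}(S_s)$ and $\log\pi_i^{\omega_t}(S_s)$ lie in $[-\Gamma,0]$, where $\Gamma=(2+4\Lambda)\log K$. Put $d_t=\theta^{\omega_t}-\theta^{\omega^\circ}$ and
$$G_s=\sum_{i\in S_s}\pi_i^{\omega^\circ}(S_s)\,\phi_{s,i}\phi_{s,i}^\top,\qquad W_t=I+\sum_{s\in\mathcal T,\,s<t}G_s.$$
Since $|e^{z/2}-1|\ge|z|/(2+\Gamma)$ for $|z|\le\Gamma$, (9) implies
$$d_t^\top W_td_t\le8N\log^2K+4\beta(2+\Gamma)^2=\widetilde O(N).$$
Next, $\min\{e^z,C_0\}-1\le C_0|z|$ for all $z$. So Lemma 4(b) and Cauchy–Schwarz give
$$\begin{aligned}\rho^{\omega_t}(S_t)-\rho^{\omega^\circ}(S_t)&\le18\Lambda^3\varepsilon_0+C_0\sum_{i\in S_t}\pi_i^{\omega^\circ}(S_t)\,|\langle\phi_{t,i},d_t\rangle|\\&\le18\Lambda^3\varepsilon_0+\widetilde O(\sqrt N)\sqrt{\operatorname{tr}(W_t^{-1}G_t)}.\end{aligned}$$
The left side is also at most $1$.

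We finish with the elliptical potential argument [1]. We have $\det(W_t+G_t)\ge(1+\operatorname{tr}(W_t^{-1}G_t))\det W_t$, and the final matrix has trace at most $2N+NT$. Hence
$$\sum_{t\in\mathcal T}\min\{1,\operatorname{tr}(W_t^{-1}G_t)\}\le4N\log(1+T).$$
By Cauchy–Schwarz, $\mathcal T$ contributes $\widetilde O(N\sqrt T+NT/\tau)$. Summing over the classes completes the proof. ∎

## C.2 Upper bounds in Theorem 2 and Corollary 1

Regret never exceeds $T$. Let $\eta=(N/T)^{1/3}$. If $\eta>1/128$, then $T=O(N^{1/3}T^{2/3})$. Otherwise, by Theorem 1, running `SB` and committing has regret $\widetilde O(N/\eta^2+\eta T)=\widetilde O(N^{1/3}T^{2/3})$.

The warm-up of `LU` costs $\widetilde O(N\tau)$. Let $S^\star$ be optimal. After the warm-up, the choice of $S_t$ gives
$$r(S^\star)-r(S_t)\le\int_0^1\Big[\rho^{\omega(x)}(S^\star)-U_t(S^\star,x)+U_t(S_t,x)-\rho^{\omega(x)}(S_t)\Big]dx.$$
Sum over $t$, take expectations, and apply Lemmas 3 and 5 at each level. The failure event contributes at most $2$ at each level. With $\tau=\lceil\sqrt T\rceil$, the regret is $\widetilde O(N\sqrt T)$. Both bounds remain valid if the horizon ends during exploration.

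Corollary 1 is trivial if $T<A$. Otherwise take $\tau=\lceil\sqrt{T/A}\rceil$ and warm up the auctions one at a time, at a cost of $\widetilde O(A^2N\tau)$. Then play the disjoint sets that maximize the sum of the $A$ optimistic rewards. Lemmas 3 and 5 apply to each auction and add $A\cdot\widetilde O(N\sqrt T+NT/\tau)$. The total is $\widetilde O(A^{3/2}N\sqrt T)$. ∎

## C.3 Lower bound in Theorem 2

Let $M\equiv0$ and $n=N-1$. Assume first that $n$ exceeds a large absolute constant.

**Instances.** Put $h=2/n$ and $c=1/100$. Fix $\Delta\in(0,1/2]$, and draw $\nu$ uniformly from $\{-1,1\}^n$. Campaign $N$, the *incumbent*, has constant value $1/3$. Campaign $j\le n$ takes values in $\{0,c,1\}$, with
$$\mathbb P(v_j<1)=e^{-h},\qquad\mathbb P(v_j=0)=e^{-h(2-\Delta\nu_j)}.$$
For $S\subseteq[n]$ let $z=h|S|$ and $\nu(S)=\sum_{j\in S}\nu_j$. Let $\kappa=(e^h-1)/h$, which tends to $1$. By Lemma 1, $r(S)\le c+\kappa/e\le0.38$, and
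$$r(S\cup\{N\})=\psi(z)+ce^{-2z}\big(e^{h\Delta\nu(S)}-1\big),\qquad\psi(z)=ce^{-2z}+\big(\tfrac13-c+\tfrac23\kappa z\big)e^{-z}.$$
Let $k^\star$ maximize $\psi(hk)$ over $0\le k\le n$, with maximum $\psi^\star$. Since $\psi(1/2)>0.4$, we have $\psi^\star\ge0.39$. The bound $\psi(z)\le(1+2\kappa z)e^{-z}/3$ then forces $1/20\le hk^\star\le1$.

**Rewards.** Take $k^\star\le n/2$ disjoint pairs in $[n]$, and choose from each pair a campaign with the larger sign. The resulting set has $\mathbb E\,\nu(S)=k^\star/2$. Since $e^w\ge1+w$, we get $\mathbb E\max r\ge\psi^\star+c_1\Delta$, where $c_1=ce^{-2}/40$.

A round without the incumbent earns at most $\psi^\star-1/100$. Since $e^w\le1+w+w^2$ for $|w|\le1$, a round with the incumbent earns at most
$$\psi^\star+\Delta^2+h\Delta\sum_{j\le n}w_{tj}\nu_j,\qquad w_{tj}=ce^{-2z}\mathbb 1\{j\in S_t\}\in[0,1].$$
Set $w_{tj}=0$ in rounds without the incumbent. Let $T_0$ be the expected number of such rounds, averaged over $\nu$.

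**Information.** Let $\mathrm{KL}_j$ be the divergence between the laws of the history under $\nu$ and under $\nu$ with its $j$-th sign flipped, averaged over $\nu$. Pinsker's inequality gives $\mathbb E[w_{tj}\nu_j]\le\sqrt{\mathrm{KL}_j}$.

A Bernoulli variable with mean $1-e^{-\lambda}$ is a function of a Poisson($\lambda$) variable. The divergence between two such variables is therefore at most $(\lambda-\lambda')^2/\lambda'$.

Suppose $S\cup\{N\}$ is played. The feedback is determined by the set of members of $S$ with value $1$ and, if that set is empty, by whether some member has value $c$. The law of the set does not depend on $\nu$. The additional bit has $\lambda=h\sum_{j\in S}(1-\Delta\nu_j)\ge h|S|/2$. Flipping $\nu_j$ thus costs at most $8h\Delta^2/|S|$ if $j\in S$, and nothing otherwise.

In a round without the incumbent, even revealing all values costs at most $8h\Delta^2$ for each $j$. By the chain rule,
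$$\frac1n\sum_j\mathrm{KL}_j\le16\Delta^2\Big(\frac T{n^2}+\frac{T_0}n\Big).$$

**Conclusion.** By Cauchy–Schwarz and then the AM–GM inequality, the regret averaged over $\nu$ is at least
$$(c_1\Delta-\Delta^2)T+\frac{T_0}{100}-8\Delta^2T\Big(\frac{\sqrt T}n+\sqrt{\frac{T_0}n}\Big)\ \ge\ \Delta T\Big(c_1-\Delta-\frac{8\Delta\sqrt T}n-\frac{1600\Delta^3T}n\Big).$$
Take $\Delta=c_2\min\{1,(n/T)^{1/3},n/\sqrt T\}$ with a small absolute constant $c_2$. The right side is then at least $c_1\Delta T/2$, which is the claimed order.

For bounded $N$ it suffices to prove $\Omega(\sqrt T)$. Let $v_1\equiv1/2$, let $v_2$ be Bernoulli with mean $1/2\pm\Delta$, and let all other values be $0$. Ignoring these null campaigns, $r(\{1\})=r(\{1,2\})=1/2$ and $r(\{2\})=1/2\pm\Delta$. Every set thus loses at least $\Delta$ in one of the two instances. For $\Delta=1/(8\sqrt T)$, Pinsker's inequality bounds the total variation between the two laws of the history by $1/2$. The two regrets therefore sum to at least $\Delta T/2$. ∎

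# D Computational results

## D.1 Proof of Theorem 3(a)

By Lemma 1, it suffices to apply the following result with $m=\Theta(1/\varepsilon)$.

**Lemma 6.** *Let $\omega_x=(g_x,(q_{ix})_i)$, $x\in[m]$, be rational parameters with every $q_{ix}$ nonincreasing in $x$. Then $R(S)=\frac1m\sum_x\rho^{\omega_x}(S)$ can be maximized up to an additive $O(1/m)$ in time $2^{O(\sqrt m\log^2m)}$ times a polynomial in the input size.*

*Proof.* We may assume that $m$ is large. In this proof, $\varepsilon=1/m$, $\delta=\sqrt\varepsilon$ and $L=4\log m$. Multiply every $q_{ix}$ by $1-\varepsilon$. By Lemma 2(a), this changes $R$ by $O(\varepsilon)$ uniformly in $S$.

Let $\theta_{ix}=-\log(1-q_{ix})$ and $w_{ix}=q_{ix}/(1-q_{ix})\le m\theta_{ix}$. Their sums over $S$, denoted $\Theta_x(S)$ and $W_x(S)$, are nonincreasing in $x$. They satisfy
$$\rho^{\omega_x}(S)=g_xW_xe^{-\Theta_x},\qquad1+W_x\le e^{\Theta_x}.$$

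**Guessing.** Let $S^\star$ be optimal. At levels with $\Theta_x(S^\star)>L$, its reward is at most $m\Theta_xe^{-\Theta_x}\le\varepsilon$. If all levels are of this kind, any set will do. Otherwise the remaining levels form an interval $[x_0,m]$.

On this interval, $\Theta_x(S^\star)+\log(1+W_x(S^\star))$ is nonincreasing and lies in $[0,2L]$. Split it into $O(L/\delta)$ intervals $J$ on which this quantity varies by at most $\delta$. At the right endpoint of $J$, round $\Theta(S^\star)$ up and $W(S^\star)$ down to multiples of $\delta$, obtaining $\bar\Theta_J$ and $\bar W_J$. Then $(1+\bar W_J)e^{-\bar\Theta_J}\le1$. These data have $m^{O(L/\delta)}$ possible values, and we try them all.

Call $S$ *$k$-close* if, at both endpoints $x$ of every $J$,
$$|\Theta_x(S)-\bar\Theta_J|\le k\delta,\qquad\frac{|W_x(S)-\bar W_J|}{1+\bar W_J}\le k\delta.$$
By monotonicity, these inequalities then hold throughout $J$. For the correct guess, $S^\star$ is $3$-close.

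The conditions have the form $\|\sum_{i\in S}A_i-B\|_\infty\le k\delta$. Here $A_i\in\mathbb R_+^d$ lists the numbers $\theta_{ix}$ and $w_{ix}/(1+\bar W_J)$ at the endpoints, $d=O(L/\delta)$, and $\|B\|_\infty\le L+1$.

**Linearization.** If $S$ is $4$-close and $x\in J$, Taylor's formula gives
$$W_xe^{-\Theta_x}=e^{-\bar\Theta_J}\big[W_x-\bar W_J(\Theta_x-\bar\Theta_J)\big]+O(\delta^2).$$
So the levels $x\ge x_0$ contribute $c_0+\sum_{i\in S}c_i+O(\varepsilon)$ to $R(S)$, where $c_0$ does not depend on $S$ and
$$c_i=\frac1m\sum_J\sum_{x\in J}g_xe^{-\bar\Theta_J}\big(w_{ix}-\bar W_J\theta_{ix}\big),\qquad|c_i|\le\|A_i\|_\infty.$$
The other levels contribute a nonnegative amount. It therefore suffices to find a $4$-close set whose *profit* $\sum_{i\in S}c_i$ is at least that of $S^\star$ minus $\varepsilon$.

**The linear problem.** Call $i$ *small* if $\|A_i\|_\infty\le\varepsilon/d$, and *large* otherwise. A set of large campaigns whose sum lies in the box $[0,L+3]^d$ has at most $n_1=d^2(L+3)/\varepsilon$ members. Round the coordinates of large campaigns up to multiples of $\varepsilon/n_1$. This moves any such sum by at most $\varepsilon$ in each coordinate.

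The box contains $m^{O(d)}$ rounded sums $z$. Dynamic programming finds, for each attainable $z$, a set of large campaigns with rounded sum $z$ and maximal profit. For each $z$, we then solve the following linear program over the small campaigns:
$$\max\sum_ic_i\lambda_i\quad\text{subject to}\quad0\le\lambda_i\le1,\quad\Big\|z+\sum_i\lambda_iA_i-B\Big\|_\infty\le3\delta+\varepsilon.$$
An optimal vertex has at most $d$ fractional coordinates. Setting them to zero changes the profit and each constraint by at most $\varepsilon$.

When $z$ is the rounded sum of the large part of $S^\star$, the small part of $S^\star$ is feasible. The resulting set has the required profit, and it is $4$-close because $3\varepsilon\le\delta$. We evaluate $R$ on all candidates and return the best one.

It is enough to compute $A_i$, $B$ and $c_i$ to precision $\varepsilon/N$, since this adds only $O(\varepsilon)$ to the tolerances. The running time is $m^{O(L/\delta)}$ times a polynomial. ∎

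## D.2 Proof of Theorem 3(b)

We use two known facts.

- By the sparsification lemma [13], Assumption 2 rules out time $2^{o(n_0)}$ for 3-SAT with $n_0$ clauses.
- By the quasi-linear PCP theorem [9] and degree reduction [17], there are constants $C_1,B,\beta_0>0$ and a polynomial-time map with the following property. It sends a 3-CNF formula with $n_0$ clauses to one with $O(n_0\log^{C_1}n_0)$ clauses, in which each variable occurs at most $B$ times. The output is satisfiable if the input is. Otherwise every assignment violates at least a fraction $\beta_0$ of its clauses.

**Lemma 7.** *From a 3-CNF formula with $n_0$ clauses, one can compute in polynomial time an integer $n=O(n_0\log^{C_1}n_0)$, an explicit instance with $O(n)$ campaigns, and a rational $r_0$, with the following property. If the formula is satisfiable, then $\max r\ge r_0$. Otherwise $\max r\le r_0-c_3/n^2$, where $c_3>0$ is an absolute constant.*

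*Proof.* **Exact cover.** Apply the map above. Let the ground set $[n]$ consist of the variables $v$, the clauses $C$, and the occurrences $(v,C)$. We may assume that $n$ is large. Create the following sets:

- for each variable $v$, the set $\{v\}$, meaning false, and the set consisting of $v$ and its occurrences, meaning true;
- for each clause $C$ and each assignment of its variables that satisfies it, the set consisting of $C$ and the occurrences $(v,C)$ with $v$ false.

This gives $O(n)$ sets $A_i$ of bounded size. A satisfying assignment yields an exact cover.

Conversely, given any subfamily, declare $v$ true if its true set is chosen. If a clause, its variables and its occurrences are each covered exactly once, then the clause is satisfied. So in the unsatisfiable case, every subfamily leaves $\Omega(n)$ elements not covered exactly once.

**The auction.** Let $h=\eta/n$, where $\eta>0$ is a small constant. The implicit constants below do not depend on $\eta$. For functions on $[n+1]$, write $\langle f\rangle$ for the average and $\|f\|^2=\langle f^2\rangle$. Let $\varphi(z)=ze^{-z}$, and define
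$$f_k(x)=h\big(3+\mathbb 1\{x\le k\}\big),\qquad\theta_i=\sum_{k\in A_i}f_k,\qquad\bar\Theta=\sum_{k\in[n]}f_k,\qquad E_i=e^{\theta_i}-1-\theta_i,$$
$$p_i=\tfrac32\big\langle\varphi'(\bar\Theta)\theta_i+e^{-\bar\Theta}E_i\big\rangle,\qquad\bar P=\tfrac32\big\langle\varphi'(\bar\Theta)\bar\Theta\big\rangle,\qquad\mu=\tfrac23e^{\bar P}.$$
Let $M\equiv0$, and include an incumbent with constant value $v_0=\mu/(1+\mu)$. Divide $[v_0,1)$ into $n+1$ equal cells. The c.d.f. of campaign $i$ equals $e^{-p_i}$ on $[0,v_0)$ and $e^{-\theta_i(x)}$ on cell $x$, with the remaining mass at $1$. This is a valid c.d.f., because $\theta_i$ is nonincreasing and
$$p_i\ge\tfrac92(1-O(\eta))h|A_i|\ge4h|A_i|\ge\max\theta_i.$$

For a subfamily $S$, let $\Theta$, $E$ and $P$ be the sums of $\theta_i$, $E_i$ and $p_i$ over $S$. Uniformly in $S$, we have $\Theta,P=O(\eta)$ and $0\le E=O(\eta h)$. Without the incumbent, the reward is at most $P=O(\eta)$.

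With the incumbent, Lemma 1 gives $(1+\mu)r=\mu e^{-P}+\langle(\Theta+E)e^{-\Theta}\rangle$. Put $Z=\Theta-\bar\Theta$ and $r_0=(\frac23+\langle\varphi(\bar\Theta)\rangle)/(1+\mu)$, so that $r_0=\frac25+O(\eta)$. Also put
$$w=P-\bar P=\tfrac32\big\langle\varphi'(\bar\Theta)Z+e^{-\bar\Theta}E\big\rangle.$$
The choice of $p_i$ cancels the linear terms, leaving
$$(1+\mu)(r-r_0)=\tfrac23(e^{-w}-1+w)+\big\langle\varphi(\Theta)-\varphi(\bar\Theta)-\varphi'(\bar\Theta)Z\big\rangle+\big\langle E(e^{-\Theta}-e^{-\bar\Theta})\big\rangle.\tag{10}$$
An exact cover has $Z=0$, and hence $r\ge r_0$.

Now suppose that the formula is unsatisfiable. If element $k$ is covered $n_k$ times, then $Z(k)-Z(k+1)=h(n_k-1)$. So every subfamily has $\|Z\|=\Omega(h)$. It follows that $E=O(\eta)\|Z\|$ and $|w|\le\frac32(1+O(\eta))\|Z\|$.

Since $\varphi''=-2+O(\eta)$ on the relevant range, the three terms of (10) are at most
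$$\big(\tfrac34+O(\eta)\big)\|Z\|^2,\qquad-(1-O(\eta))\|Z\|^2,\qquad O(\eta)\|Z\|^2.$$
For small $\eta$, their sum is at most $-\|Z\|^2/8=-\Omega(\eta^2/n^2)$.

Finally, round all atoms and c.d.f. values to dyadic rationals with precision $n^{-4}$. This changes every reward by $O(n^{-3})$. Lowering $r_0$ by $O(n^{-3})$ to a rational completes the proof. ∎

Rewards can be evaluated exactly in polynomial time. So an $\varepsilon$-optimal set with $\varepsilon=c_3/(2n^2)$ decides satisfiability. For $C>C_1$, the running time in Theorem 3(b) would be $2^{o(n_0)}$, contradicting Assumption 2. ∎

## D.3 Proof of Theorem 4

**(a) The algorithm `PC`.** Let $m=\lceil\log^2T/(\log\log T)^4\rceil$ and $\eta=(Nm)^{-2}$. Play every singleton and every pair $\lceil\eta^{-2}\log(2N^2mT)\rceil$ times. This takes $\widetilde O(N^6)=\widetilde O(T^{6/7})$ rounds.

At each level $x\in\{0,\frac1m,\dots,\frac{m-1}m\}$, let $\widehat y_i$ and $\widehat y_{ij}$ be the frequencies of $\{Y(x)=i\}$ under $\{i\}$ and $\{i,j\}$. Their means are $y_i$ and $y_i(1-q_j)$. Let $\widehat q_j(x)$ be the largest $z\in[0,1]$ such that
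$$z\,\widehat y_i(x')\le\widehat y_i(x')-\widehat y_{ij}(x')+3\eta\qquad\text{for all }i\ne j\text{ and all grid levels }x'\le x,$$
or $0$ if there is no such $z$. This function is nonincreasing in $x$. Let $\widehat g(x)\in[0,1]$ minimize $\max_i|\widehat g\,\widehat q_i-\widehat y_i|$.

`PC` applies Lemma 6 to $\widehat\omega=(\widehat g,\widehat q)$ and plays the resulting set until the end. It is polynomial-time because $\sqrt m\log^2m=O(\log T)$.

**Analysis.** By Hoeffding's inequality, with probability at least $1-1/T$ all frequencies are within $\eta$ of their means. On this event, $z=q_j(x)$ satisfies the constraints, because $q_j$ is nonincreasing. Hence
$$\widehat q_j\ge q_j,\qquad y_i(\widehat q_j-q_j)\le6\eta\quad(i\ne j).\tag{11}$$

We claim that some $g_0\in[0,1]$ has $\max_j|g_0\widehat q_j-y_j|\le6\sqrt\eta$. Let $i$ maximize $q_i$. If $q_i<\sqrt\eta$, take $g_0=0$. Otherwise take $g_0=y_i/\widehat q_i$. The error at $i$ is then zero, and for $j\ne i$, (11) gives
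$$|g_0\widehat q_j-y_j|=\frac{|y_i(\widehat q_j-q_j)-y_j(\widehat q_i-q_i)|}{\widehat q_i}\le6\sqrt\eta.$$
This proves the claim, and so $|\widehat g\,\widehat q_j-y_j|\le8\sqrt\eta$ for all $j$. For every $S$,
$$|\rho^{\widehat\omega}(S)-\rho^\omega(S)|\le\sum_i|\widehat g\,\widehat q_i-y_i|+\sum_{i\ne j}y_i(\widehat q_j-q_j)\le8N\sqrt\eta+6N^2\eta\le14/m.$$
By Lemmas 1 and 6, the chosen set is $O(1/m)$-optimal. The regret is therefore $\widetilde O(T^{6/7})+O(T/m)=O(T/m)$.

**(b) Lower bound.** Take $C>2C_1+2$. Suppose that a polynomial-time learner has worst-case regret below $T/(\log^2T\,(\log\log T)^C)$ for all large $T$.

Given a formula with $n_0$ clauses, build the instance of Lemma 7 and set $T=2^{\lceil n_0/\log n_0\rceil}$. Add campaigns of value $0$ until there are $\lfloor T^\alpha\rfloor$ campaigns. Simulate the learner on this instance and evaluate every set that it plays. This takes time $T^{O(1)}=2^{o(n_0)}$.

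The expected regret per round is $O(n_0^{-2}\log^{2-C}n_0)=o(n^{-2})$. If the formula is satisfiable, Markov's inequality shows that, with probability tending to one, some played set has reward above $r_0-c_3/n^2$. If it is unsatisfiable, no set does. This decides 3-SAT in randomized time $2^{o(n_0)}$, contradicting Assumption 2. ∎
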